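# A Shorter Analysis of Estimator Selection for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation often requires choosing among estimators whose biases cannot be observed. Tucker & Lee (2021) gave a selection rule, SLOPE++, whose error is at most $\sqrt6+3$ times an oracle bound. We prove their theorem, with the same rule, assumptions and constant, in three displayed lines. The proof shows that when an estimator passes the rule's test but violates the bound, the next estimator also passes. It needs no case analysis, no estimate of how fast the bias grows, and no optimization of parameters.

## 1. Introduction

Estimators of a policy's value from logged data usually have a tuning parameter, such as a clipping level or a bandwidth, that trades bias against variance. The variance can be assessed from the data, but the bias generally cannot. Su et al. (2020) addressed this with SLOPE, a rule derived from Lepski's principle (Lepskii, 1991). Their guarantee requires the confidence widths to shrink gradually along the family. Tucker & Lee (2021) modified the rule, removed that requirement and lowered the constant.

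We give a simpler proof of the theorem of Tucker and Lee. Their argument controls the bias and the confidence width of the selected estimator, reasoning differently on each side of the oracle index. Ours works with the error itself and establishes one implication: a passing estimator with a large error is never the last one to pass. This also avoids a step of the original argument that can fail when the biases are not monotone.

## 2. Background

Let $\hat\theta_1,\dots,\hat\theta_M$ be real-valued estimates of an unknown $\theta^*$, computed from a random sample, with means $\bar\theta_i=\mathbb E[\hat\theta_i]$. Write

$$\mathrm{ERR}(i)=|\hat\theta_i-\theta^*|,\qquad \mathrm{BIAS}(i)=|\bar\theta_i-\theta^*|,\qquad \mathrm{DEV}(i)=|\hat\theta_i-\bar\theta_i|.$$

A selection rule sees the estimates together with confidence widths $\mathrm{CNF}(i)\ge0$, which may depend on the data. Its error is compared with

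$$\mathrm{OPT}=\min_i\Big(\max_{j\le i}\mathrm{BIAS}(j)+\mathrm{CNF}(i)\Big).$$

We call a minimizing $i$ an *oracle index*.

### 2.1. SLOPE and SLOPE++

SLOPE returns the largest $i$ for which the intervals $\hat\theta_j\pm2\,\mathrm{CNF}(j)$, $j\le i$, share a point. If $\kappa\,\mathrm{CNF}(i)\le\mathrm{CNF}(i+1)\le\mathrm{CNF}(i)$ for some $\kappa>0$, Su et al. (2020) bound its error by $6(1+\kappa^{-1})\,\mathrm{OPT}$ with high probability. Lee et al. (2021, Appendix E.2) give an improved analysis, by cases, of a version of SLOPE.

For SLOPE++, say that an index $k$ *passes* if

$$|\hat\theta_k-\hat\theta_j|\le\mathrm{CNF}(k)+(\sqrt6-1)\,\mathrm{CNF}(j)\qquad\text{for all }j\le k.$$

The condition for $j=k$ is automatic, so index $1$ always passes. The rule returns the largest passing index $\hat i$.

The only earlier proof we know for this rule is that of Tucker & Lee (2021). They introduce a nondecreasing bound $B$ on the bias and use the comparison

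$$B(j)-B(i)\le|\hat\theta_i-\hat\theta_j|+\mathrm{CNF}(i)+\mathrm{CNF}(j).\tag{$*$}$$

They then bound $B(\hat i)+\mathrm{CNF}(\hat i)$ according to whether $\hat i$ precedes, equals or follows the oracle index. Finally, they optimize two coefficients to balance the cases.

## 3. Methods

**Theorem 1** (Tucker & Lee, 2021). *Let $\delta>0$. Suppose that $\mathrm{CNF}(1)\ge\dots\ge\mathrm{CNF}(M)$ and that, with probability at least $1-\delta$, $\mathrm{DEV}(i)\le\mathrm{CNF}(i)$ for every $i$. Then, with probability at least $1-\delta$, the largest passing index $\hat i$ satisfies*

$$|\hat\theta_{\hat i}-\theta^*|\le(\sqrt6+3)\min_i\Big(\max_{j\le i}\mathrm{BIAS}(j)+\mathrm{CNF}(i)\Big).$$

Two ideas in the proof are borrowed. Comparing a passing estimate with an earlier one, as in (1), is the standard step in Lepski's method (see Mathé, 2006). Examining the test of the next index is the idea of the first case of Tucker and Lee, and (2)–(3) run their calculation in the opposite direction. Our contribution is to join these into one deduction, in which (1) supplies the bias bound that (2) and (3) need, and to discard the rest of the original argument.

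*Proof.* Work on the event that $\mathrm{DEV}(j)\le\mathrm{CNF}(j)$ for all $j$, so that $\mathrm{ERR}(j)\le\mathrm{BIAS}(j)+\mathrm{CNF}(j)$. Let $k$ be a passing index with $\mathrm{ERR}(k)>(\sqrt6+3)\,\mathrm{OPT}$. It suffices to show that index $k+1$ exists and passes, for then $k\ne\hat i$.

Take any $j\le k$. Since $k$ passes and $\mathrm{CNF}(k)\le\mathrm{CNF}(j)$,

$$\mathrm{ERR}(k)\le\mathrm{ERR}(j)+\sqrt6\,\mathrm{CNF}(j)\le(\sqrt6+1)\big(\mathrm{BIAS}(j)+\mathrm{CNF}(j)\big).\tag{1}$$

Thus $\mathrm{BIAS}(j)+\mathrm{CNF}(j)>\mathrm{OPT}$ for all $j\le k$, and the minimum defining $\mathrm{OPT}$ is attained after $k$. In particular, index $k+1$ exists and the first $k+1$ biases are at most $\mathrm{OPT}$. Hence

$$\mathrm{CNF}(j)\ge\mathrm{CNF}(k)\ge\mathrm{ERR}(k)-\mathrm{OPT}>(\sqrt6+2)\,\mathrm{OPT}=\frac{2\,\mathrm{OPT}}{\sqrt6-2},\tag{2}$$

and the triangle inequality through $\theta^*$ gives

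$$|\hat\theta_{k+1}-\hat\theta_j|\le\mathrm{CNF}(k+1)+\mathrm{CNF}(j)+2\,\mathrm{OPT}\le\mathrm{CNF}(k+1)+(\sqrt6-1)\,\mathrm{CNF}(j).\tag{3}$$

So $k+1$ passes. $\square$

The argument applies to any passing index whose successor fails or does not exist. Scanning the family and stopping just before the first failure therefore has the same guarantee.

The mean squared error bound of Tucker and Lee follows by the conversion used by Su et al. (2020), which we include for completeness.

**Corollary 1.1.** *In the setting of Theorem 1, suppose also that $\mathrm{CNF}$ is deterministic and that $\theta^*$ and all $\hat\theta_i$ lie in $[0,R]$ almost surely. Then*

$$\mathbb E\big[(\hat\theta_{\hat i}-\theta^*)^2\big]\le2(\sqrt6+3)^2\min_i\Big(\max_{j\le i}\mathrm{BIAS}(j)^2+\mathrm{CNF}(i)^2\Big)+R^2\delta.$$

*Proof.* Where the bound of Theorem 1 holds, square it and use $(x+y)^2\le2x^2+2y^2$. The remaining event has probability at most $\delta$, and on it the squared error is at most $R^2$. $\square$

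## 4. Examples

Since the rule is unchanged, we refer to Tucker & Lee (2021) for experiments. We give instead two examples about the analysis, both with $\theta^*=0$. Neither is needed for the proof.

**The shorter proof loses nothing in the constant.** Let the sample be one uniform sign $X\in\{-1,1\}$, and fix $0<c<\sqrt6+2$. Take $\hat\theta_1=1+cX$ and $\hat\theta_2=-1$, with $\mathrm{CNF}(1)=c$ and $\mathrm{CNF}(2)=0$. These widths are always valid, both biases equal $1$, and $\mathrm{OPT}=1$. When $X=1$, index $2$ fails because $2+c>(\sqrt6-1)c$, so $\mathrm{ERR}(\hat i)=1+c$. Letting $c$ approach $\sqrt6+2$, with any $\delta<1/2$, shows that $\sqrt6+3$ cannot be lowered for this rule.

**Avoiding $(*)$ closes a gap.** Take the constant estimators $0,\ 2\sqrt6,\ \sqrt6$, in that order, with all widths equal to $1$. Then $\hat i=3$ and $\mathrm{OPT}=1$. The original proof chooses $B(i)=\max_{j\le i}\mathrm{BIAS}(j)$, which gives

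$$B(3)-B(1)=2\sqrt6>\sqrt6+2,\qquad B(3)+\mathrm{CNF}(3)=2\sqrt6+1>(\sqrt6+3)\,\mathrm{OPT}.$$

So both $(*)$ and the intermediate bound on $B(\hat i)+\mathrm{CNF}(\hat i)$ can fail for non-monotone biases. The theorem is unaffected, and the original argument can be repaired by using $\mathrm{BIAS}(\hat i)$ in place of $B(\hat i)$ in its second case. In our proof the issue does not arise, because it never needs an upper bound on a bias beyond the oracle index.
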